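\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hardness of Stable Clustering: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-David and Reyzin~\cite{BR} proved that, for every $\epsilon>0$, both $k$-median and min-sum clustering remain NP-hard on $(2-\epsilon)$-stable data. Their $k$-median proof passes through a promise version of perfect domination. Their min-sum proof rests on the NP-completeness of triangle partition in graphs of maximum degree four.

We obtain each bound by one short reduction from ordinary three-dimensional matching, whose NP-completeness is the only result we assume. Both reductions group the triples by their first coordinate. For $k$-median, the optimal sets of centers are then exactly the perfect matchings, whenever one exists. For min-sum, stability follows from a $3$-coloring, so no degree bound is needed.
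\end{abstract}

\section{Introduction}

The standard clustering objectives are NP-hard to optimize, but one may hope that data with pronounced clusters is easier than the worst case. Bilu and Linial~\cite{BL} made this hope precise through \textbf{perturbation resilience}: the optimum should survive when each distance is stretched by a factor of at most $\alpha$. Awasthi~et~al.~\cite{ABS} noticed that resilience forces a \textbf{stability} property, under which each point is more than $\alpha$ times as far from other centers as from its own. When centers are data points, they used this property to cluster optimally for $\alpha=3$, and Balcan and Liang~\cite{Liang} reached $\alpha=1+\sqrt2$.

The main theorem of Ben-David and Reyzin~\cite{BR} says that this approach cannot go below $\alpha=2$: at any smaller constant, clustering stable instances is NP-hard. They prove this for the $k$-median objective and, with an analogous notion of stability, for the min-sum objective.

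\subsection{Our results}

In Section~\ref{sec:lbs} we give simpler proofs of both halves of that theorem, at full strength.

For \textbf{$k$-median} (Theorem~\ref{thm:median}), the proof in~\cite{BR} reduces three-dimensional matching to a promise problem about dominating sets, and that problem to clustering. It collects the unused triples in an extra cluster around a hub vertex, and so must show that every optimum chooses the hub. We let each chosen triple collect the unused triples that share its first coordinate. This removes the hub, the extra cluster, the argument that forces them, and the intermediate problem. One counting step remains.

For \textbf{min-sum} (Theorem~\ref{thm:minsum}), the proof in~\cite{BR} derives stability from a degree bound, and therefore needs the theorem of van~Rooij~et~al.~\cite{RKB} that triangle partition is NP-complete at maximum degree four. We observe that $3$-colorability gives the same stability. A suitable $3$-colorable graph can be built and checked in a few lines, so that theorem drops out of the proof.

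Two companion results of~\cite{BR} take only a few more lines. Section~\ref{sec:conseq} shortens the calculation behind their strict separation theorem, and Section~\ref{sec:add} recovers their additive lower bounds.

\subsection{Previous work}

\subsubsection{Hardness under stability assumptions}

The closest work is~\cite{BR}. All the statements below are theirs, and we keep their two-valued metric, their use of three-dimensional matching for $k$-median, and their convexity argument relating min-sum to triangle partition. Earlier, Awasthi~et~al.~\cite{ABS} used a set--element incidence graph to prove hardness for $\alpha<3$ when centers need not be data points. In that setting the unused sets do not have to be clustered.

Balcan~et~al.~\cite{BHW} extended the dominating set reduction of~\cite{BR} to show that $(2-\epsilon)$-resilient $k$-center is intractable unless $\mathrm{NP}=\mathrm{RP}$. In the other direction, the algorithm of Angelidakis~et~al.~\cite{AMM} needs only $2$-center stability, so the constant in Theorem~\ref{thm:median} is optimal unless $\mathrm{P}=\mathrm{NP}$. The threshold depends on the objective: Ravichandran and Reyzin~\cite{RR} recently solved sum-of-radii clustering under any constant resilience above $1$.

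\subsubsection{Related reductions in other settings}

Grouping triples into types by one coordinate, and occupying all but one triple of each type with dummy objects, is a device from the scheduling lower bound of Lenstra~et~al.~\cite{LST}. We borrow the grouping for both objectives and the dummies for min-sum. Making a set of alternatives into a clique is also a familiar step in reductions to domination. Finally, the hardness of triangle partition in $3$-colorable graphs is not new; it amounts to the pairwise consistent case of three-dimensional matching~\cite[problem SP1]{GJ}. We prove it along the way instead of citing it.

\section{Notation and preliminaries}\label{sec:prelim}

An instance consists of an $n$-point metric space $(S,d)$ and an integer $k$. A clustering is a partition of $S$ into $C_1,\dots,C_k$. For the \textbf{$k$-median objective}, each $C_i$ also receives a center $c_i\in S$, and the cost is $\sum_i\sum_{p\in C_i}d(p,c_i)$. For the \textbf{min-sum objective}, the cost is $\sum_i\sum_{p\in C_i}d(p,C_i)$, where $d(p,A)=\sum_{q\in A}d(p,q)$.

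\begin{definition}[\cite{ABS,BR}]\label{def:stable}
A $k$-median instance is \textbf{$\alpha$-center stable} if every optimal clustering satisfies
$$\alpha\, d(p,c_i)<d(p,c_j)\qquad\text{for all } i\ne j \text{ and } p\in C_i.$$
A min-sum instance is \textbf{$\alpha$-min-sum stable} if every optimal clustering satisfies
$$\alpha\, d(p,C_i)<d(p,C_j)\qquad\text{for all } i\ne j \text{ and } p\in C_i.$$
\end{definition}

Asking this of every optimum, with every optimal choice of centers, gives the strongest reading of the lower bounds.

We regard a graph as a metric space by placing distinct vertices at distance $1$ if they are adjacent and at distance $2$ otherwise. The triangle inequality holds since $2\le 1+1$.

In \textbf{three-dimensional matching} (3DM), the input is three disjoint sets $X,Y,Z$ of $m$ \textbf{elements} each and a set $T\subseteq X\times Y\times Z$ of \textbf{triples}. It is NP-complete to decide whether $T$ contains a \textbf{perfect matching}, that is, $m$ pairwise disjoint triples~\cite{Karp}. The \textbf{type} of a triple $(x,y,z)$ is $x$, and $T_x$ is the set of triples of type $x$. A perfect matching has exactly one triple of each type, so we may assume that no $T_x$ is empty.

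Each of our reductions produces a clustering instance and a target cost such that
\begin{enumerate}
\item some clustering meets the target if and only if $T$ has a perfect matching, and
\item when $T$ has a perfect matching, the instance is stable.
\end{enumerate}
This establishes NP-hardness in the same sense as in~\cite{BR}. Indeed, given a polynomial-time algorithm for stable instances, we can decide 3DM by running it up to its time bound and accepting exactly when it returns a clustering that meets the target.

\section{Lower bounds}\label{sec:lbs}

\subsection{The $k$-median objective}

\begin{theorem}\label{thm:median}
For every $\epsilon>0$, it is NP-hard to find an optimal $k$-median clustering of a $(2-\epsilon)$-center stable instance.
\end{theorem}

\begin{proof}
Take the elements and the triples as vertices. Join each triple to its three elements and to all other triples of its type. Let $k=m$. Each non-center pays at least $1$, so every clustering costs at least $n-m$. This is our target.

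If a clustering costs $n-m$, then every point is within distance $1$ of its center. A triple is within distance $1$ of three elements, and an element is within distance $1$ of only one element, itself. Since the $m$ centers reach all $3m$ elements, they are disjoint triples and form a perfect matching.

Conversely, if $M$ is any perfect matching, then
\begin{equation}\label{eq:one}
\text{every point is within distance $1$ of exactly one member of $M$.}
\end{equation}
For an element this is the member containing it, and for a triple it is the member of the same type. In particular, taking $M$ as the centers gives cost $n-m$.

So if a perfect matching exists, every optimal clustering costs $n-m$, and its centers form a perfect matching. By~(\ref{eq:one}), each $p\in C_i$ then has $d(p,c_i)\le1$ and $d(p,c_j)=2$ for $j\ne i$, which gives $(2-\epsilon)$-center stability.
\end{proof}

Dropping the hub also avoids a small gap. The graph in the appendix of~\cite{BR} has no edges between triples. Instead it joins every triple to a hub and allows $m+1$ centers, and the proof asserts that the hub must be chosen. If $T$ is a perfect matching plus one further triple, however, then $T$ is itself an optimal set of centers, and the hub is adjacent to all of them. One can repair this by attaching two leaves to the hub. In the proof above the question does not arise.

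\subsection{The min-sum objective}

Here the unused triples are placed in triangles with dummy vertices.

\begin{theorem}\label{thm:minsum}
For every $\epsilon>0$, it is NP-hard to find an optimal min-sum clustering of a $(2-\epsilon)$-min-sum stable instance.
\end{theorem}

\begin{proof}
Start with the vertex set $T\cup Y\cup Z$, and for each triple $t=(x,y,z)$ make $\{t,y,z\}$ a triangle. For each $x\in X$, add $|T_x|-1$ disjoint \textbf{spare edges} on new vertices, and join both ends of each to all of $T_x$. Let $k=|T|$, so that $n=|T|+2m+2(|T|-m)=3k$.

A clustering with cluster sizes $n_1,\dots,n_k$ costs at least
$$\sum_i n_i(n_i-1)=6k+\sum_i(n_i-3)^2.$$
Thus the cost is at least $6k$, with equality exactly when all clusters are triangles. Our target is $6k$.

The set $T$ is independent, and the rest of the graph is bipartite, as it consists of edges between $Y$ and $Z$ and the disjoint spare edges. Hence the graph is $3$-colorable, and every triangle consists of one triple $(x,y,z)$ together with either the edge $yz$ or a spare edge of $x$. In a partition into triangles, the spare edges therefore use up all but one triple of each type. The remaining $m$ triples cover $Y\cup Z$, so they form a perfect matching. Conversely, given a perfect matching, put each of its triples with its own edge $yz$, and pair off the other triples of each type with the spare edges of that type. This is a partition into triangles.

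So if a perfect matching exists, every optimal clustering consists of triangles. Let $p\in C_i$ and $j\ne i$. Then $d(p,C_i)=2$. The triangle $C_j$ has a vertex of the same color as $p$, and this vertex is not adjacent to $p$. Hence $d(p,C_j)\ge 2+1+1=4$, which gives $(2-\epsilon)$-min-sum stability.
\end{proof}

\section{Consequences of stronger stability}\label{sec:conseq}

Ben-David and Reyzin complement their lower bounds by showing that a somewhat larger constant forces \textbf{strict separation}. We use their two intermediate inequalities and their derivation of the second. The saving is in the first, which needs no estimate of the distance between the centers. Closely related calculations appear in~\cite[Lemma~2.6]{ABS} and~\cite[Appendix~A.1]{ACMTW}.

\begin{theorem}
Consider an optimal clustering of an $\alpha$-center stable instance with $\alpha\ge2+\sqrt3$. If $p,p'\in C_i$ and $q\in C_j$ with $j\neq i$, then $d(p,p')<d(p,q)$.
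\end{theorem}

\begin{proof}
Write $D=d(p,c_j)$, so that $d(p,c_i)<D/\alpha$. Stability and the triangle inequality give
\begin{align*}
\alpha\, d(p,p') &\le \alpha\, d(p,c_i)+\alpha\, d(p',c_i) < D+d(p',c_j)\le 2D+d(p,p'),\\
\alpha D &\le \alpha\, d(p,q)+\alpha\, d(q,c_j) < \alpha\, d(p,q)+d(q,c_i) < (\alpha+1)\,d(p,q)+D/\alpha.
\end{align*}
These rearrange to $(\alpha-1)\,d(p,p')<2D$ and $(\alpha-1)D<\alpha\, d(p,q)$. Hence $(\alpha-1)^2d(p,p')<2\alpha\, d(p,q)$, and $(\alpha-1)^2\ge2\alpha$ when $\alpha\ge2+\sqrt3$.
\end{proof}

\section{Additive stability}\label{sec:add}

For metrics with values in $[0,1]$, \textbf{additive $\beta$-stability} is defined in~\cite{BR} by replacing the two inequalities of Definition~\ref{def:stable} with
$$d(p,c_i)+\beta<d(p,c_j)\qquad\text{and}\qquad d(p,C_i)+\beta(|C_i|-1)<d(p,C_j),$$
respectively. As in that paper, the same reductions serve for this notion.

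\begin{corollary}
For $0<\epsilon\le 1/2$, optimally clustering additive $(1/2-\epsilon)$-stable instances is NP-hard under both objectives.
\end{corollary}

\begin{proof}
Halve all distances and targets in Section~\ref{sec:lbs}, and suppose that a perfect matching exists. Every $k$-median optimum then has $d(p,c_i)\le1/2$ and $d(p,c_j)=1$. Every min-sum optimum has $|C_i|=3$, $d(p,C_i)=1$ and $d(p,C_j)\ge2$. Both inequalities hold for all $\beta<1/2$.
\end{proof}

\section{Discussion}

When every triple is a data point, a reduction from matching must put the unused triples somewhere without harming stability. Sorting them by type does this for both objectives, because a perfect matching leaves exactly $|T_x|-1$ unused triples of type $x$, whichever matching it is.

Like the original proofs, ours concern stability and not the stronger assumption of perturbation resilience. They do not determine the complexity of $k$-median or min-sum clustering on $(2-\epsilon)$-resilient instances.

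\end{document}
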